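\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\ham}{\mathrm{ham}}
\newcommand{\tup}[1]{\langle #1\rangle}

\title{On the Complexity That a Case Library Can Remove}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liberatore showed that no polynomial-size library of cases makes
propositional STRIPS planning polynomial, unless the polynomial hierarchy
collapses. We determine how far this extends to subclasses of STRIPS.
Suppose that every set of operators in a class has a polynomial-size
library that makes planning polynomial for all initial states and goals.
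Up to nonuniform many-one reductions, the greatest possible complexity of
plan existence in such a class is exactly $\Pi_2^p$ if the planner has to
decide plan existence, $\Delta_2^p$ if it has to compute the length of a
shortest plan, and $\NP$ if it has to return a plan, explicitly or as
macros. The negative result therefore holds for every $\Sigma_2^p$-hard
class unless the hierarchy collapses, but fails for a class that is
$\Pi_2^p$-hard under nonuniform reductions. If a case only has to serve the
domains that keep its initial state or its goal, the $\Pi_2^p$ bound is
exact under ordinary reductions.
\end{abstract}

\section{Introduction}

A case-based planner keeps information about the problems it has solved,
and consults it when a new problem arrives \cite{spalazzi}. Liberatore
\cite{lib-cbp} modeled this information as an arbitrary data structure of
polynomial size, and proved two facts about it. It can make plan existence
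polynomial if the new problem differs from a stored one in a constant
number of conditions of the initial state and goal. It cannot do so if the
initial state and goal change freely, unless the polynomial hierarchy
collapses.

The second fact concerns STRIPS as a whole, which is $\PSPACE$-complete
\cite{bylander}. Its proof builds a universal set of operators, and lets
the initial state switch each of them on or off. A planner is usually meant
for a restricted class of domains, which need not contain anything
universal. Liberatore observes that his method is hard to state in general,
because it has to be tailored to each problem. It is thus left open whether
some other $\PSPACE$-hard class is made polynomial by a library. In his
three-part format, the problem for a class $\F$ of operator sets is:

\begin{description}
\item[\sc Instance:] a set of operators in $\F$, an initial state, and a goal;
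\item[\sc Hint:] a polynomial-size library that depends only on the operators;
\item[\sc Question:] does the instance have a plan?
\end{description}

We ask how hard this problem can be without the hint, given that it is
polynomial with the hint. For preprocessing in general \cite{cdls} there is
no limit, since all the difficulty may lie in the part that is
preprocessed. For planning there is a limit, and it depends on the answer
required of the planner.

\begin{center}
\begin{tabular}{lcl}
With the library, the planner returns & Limit & Attained under\\ \hline
whether a plan exists & $\Pi_2^p$ & nonuniform reductions\\
the length of a shortest plan & $\Delta_2^p$ & ordinary reductions\\
a plan, explicit or as macros & $\NP$ & ordinary reductions
\end{tabular}
\end{center}

In each row the limit refers to plan existence without the library. The
upper bound in the second row uses polynomial advice; the other two do not.
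Once advice is allowed throughout, each row is an exact characterization,
proved with no complexity assumption. The classes attaining the limits use
operators with unboundedly many preconditions and postconditions.

The first row shows how far Liberatore's negative result can be improved.
Unless the hierarchy collapses, it holds for every $\Sigma_2^p$-hard class,
so that an ordinary hardness proof is enough to rule out libraries. It
cannot be extended to all classes that are nonuniformly $\Pi_2^p$-hard.

The upper bounds adapt known arguments about inductive invariants
\cite{eriksson,feldman} and exact learning \cite{bshouty,kw}. Our main
contribution is the matching examples, and above all the first one. The
natural encoding of $\forall x\exists y\,\varphi$ as a planning problem
counts through the values of $x$, and finds a witness $y$ for each. No
library can be expected to work for it, because asking whether the counter
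can move from $x$ to $x+1$ is an arbitrary satisfiability question. We use
a counter with many digits instead. The low digits test sparse random
samples of the values of $x$, and the high digits test denser ones. The
lowest digit that meets a counterexample meets only a few, and the library
lists them. These few counterexamples then block every plan that would pose
a hard question about a higher digit.

\section{Preliminaries}

We use propositional STRIPS with negative preconditions and goals, as in
\cite{lib-cbp}. A \emph{state} is a truth assignment to a finite set of
\emph{conditions}. A \emph{goal} is a consistent set of literals; we
identify a state with the goal that only this state satisfies. An
\emph{operator} has two consistent sets of literals, its preconditions and
postconditions. It is executable when the former hold, and it makes the
latter true. A \emph{frame} $F$ consists of a set of conditions and a set
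of operators. A \emph{domain} $\tup{F,I,G}$ adds an initial state and a
goal. A \emph{plan} is a sequence of operators that is executable from $I$
and ends in a state satisfying $G$. A \emph{macro plan} is a plan given by
a list of definitions, each being a sequence of operators and previously
defined macros. An explicit plan is a special case.

An operator is \emph{regular} if the negation of each of its postconditions
is a precondition. It then flips a fixed set of conditions, so every state
has at most one predecessor under it. A frame is regular if all its
operators are. When we allow one or two conditions to be flipped, we mean
that there is a regular operator for each choice of their current values.

\begin{definition}
A class $\F$ of frames is \emph{compilable} if there are a polynomial $p$
and a polynomial-time algorithm $Q$ with the following property. Every
$F\in\F$ has a string $A$ of length $p(|F|)$, its \emph{library}, such that
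for all $I$ and $G$ the output $Q(F,A,I,G)$ tells whether $\tup{F,I,G}$ has
a plan.

The class is \emph{length-compilable} if $Q$ also returns the length of a
shortest plan when there is one. It is \emph{plan-compilable} if $Q$
returns a macro plan when there is a plan.
\end{definition}

The cases and the libraries of cases in Theorems 4 and 5 of \cite{lib-cbp}
are libraries in this sense. We also use a weaker notion. A class is
\emph{half-compilable} if $A$ may depend on a whole domain
$\tup{F,I_o,G_o}$, and $Q$ only has to decide plan existence correctly when
$I=I_o$ or $G=G_o$.

A language $L$ \emph{reduces} to $\F$ if a polynomial-time function maps
every string $z$ to a domain whose frame is in $\F$, and which has a plan
if and only if $z\in L$. It reduces \emph{nonuniformly} if the function may
also read a polynomially long advice string that depends only on $|z|$. A
class of frames is hard for a complexity class if all languages of the
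latter reduce to it. We do not require membership in $\F$ to be easy to
test.

We rely on four published results.

\begin{description}
\item[Tail bound \cite{br}.] Let $K\ge4$ be even, and let $Y$ be a sum of
$K$-wise independent random variables with values in $[0,1]$. If $Y$ has
mean $\mu$ and $a>0$, then
$\Pr[|Y-\mu|\ge a]\le 8\,((K\mu+K^2)/a^2)^{K/2}$.

\item[Sampling \cite{bgp}.] Given a satisfiable circuit, a probabilistic
polynomial-time algorithm with an $\NP$ oracle outputs a satisfying input
with at least constant probability. Conditioned on success, this input is
uniformly distributed.

\item[Greatest models \cite{krentel}.] It is $\Delta_2^p$-complete to
decide whether a CNF formula is satisfiable and its greatest model, read as
a binary number, is odd.

\item[Collapse \cite{yap}.] If $\Sigma_2^p\subseteq\Pi_2^p/\poly$, or
equivalently $\Pi_2^p\subseteq\Sigma_2^p/\poly$, then the polynomial
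hierarchy collapses.
\end{description}

\section{Results}

We begin with the upper bound. A library that works for all initial states
describes the set of dead ends. This set certifies that no plan exists, and
the certificate can be checked without trusting the library.

\begin{theorem}\label{upper}
If $L$ reduces to a half-compilable class, in particular to a compilable
one, then $L\in\Pi_2^p$. If it reduces nonuniformly, then
$L\in\Pi_2^p/\poly$.
\end{theorem}

\begin{proof}
Let $F$ be in the class. For a string $A$ of length $p(|F|)$, let $S_A$ be
the set of states $s$ for which $Q(F,A,s,G)$ answers that there is no plan.
We claim that $\tup{F,I,G}$ has no plan if and only if, for some $A$, the
set $S_A$ contains $I$, contains no state satisfying $G$, and is closed
under the operators. Any set with these properties excludes a plan.
Conversely, suppose that there is no plan, and let $A$ be the library for
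$\tup{F,I,G}$. Then $S_A$ is the set of states from which $G$ is
unreachable, which has the three properties.

The claim has the form ``there is $A$ such that, for all states, a
polynomial-time test succeeds''. This is a $\Sigma_2^p$ condition.
Composing its negation with the reduction proves both statements.
\end{proof}

\begin{corollary}\label{criterion}
If a $\Sigma_2^p$-hard class is compilable, then $\Sigma_2^p=\Pi_2^p$. If a
$\PSPACE$-hard class is compilable, then $\PSPACE=\Sigma_2^p=\Pi_2^p$.
\end{corollary}

We now show that Theorem~\ref{upper} is tight. A library must cope with all
initial states, including those that the intended execution never visits.
It must also cope with goals that specify only some conditions. The first
lemma disposes of such goals.

Call a state \emph{even} or \emph{odd} according to its number of true
conditions. Given a regular frame $F$, the frame $F^+$ has two more
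conditions $w$ and $e$, and the following operators.

\begin{itemize}
\item The \emph{old} operators are those of $F$, with $\neg w$ as an
additional precondition. Those that flip an odd number of conditions now
also flip $e$.
\item The \emph{reset} has no precondition. It makes $w$ true and all other
conditions false.
\item A \emph{swap} requires $w$, and flips any two distinct conditions,
one of which may be $w$.
\end{itemize}

The reset and the swaps are the \emph{new} operators. For a state $s$ of
$F$, let $s^+$ be its even extension in which $w$ is false.

\begin{lemma}\label{parity}
Let $F^+$ have $n$ conditions. The plans from $s^+$ to $t^+$ in $F^+$ are
exactly the copies of the plans from $s$ to $t$ in $F$. For every pair
$I,G$ not of this form, one can in polynomial time either establish that
there is no plan, or find a plan made of at most $n$ new operators.
\end{lemma}

\begin{proof}
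The reset produces an odd state, and all other operators preserve parity.
Hence no even state can be reached from an odd state or after a reset. From
a state in which $w$ is true, at most $n/2$ swaps reach any state of the
same parity: pair up the conditions on which the two states differ, and
leave for last the pair containing $w$, if any.

If some odd state satisfies $G$, a reset followed by swaps is therefore a
plan. This covers every goal that leaves a condition unspecified. Otherwise
$G$ is an even state. If $I$ is odd, there is no plan. If $I$ is even and
makes $w$ true, swaps suffice. In the remaining case $I=s^+$ for some $s$.
A plan cannot contain the reset, so $w$ stays false and only old operators
are used. Thus there is no plan if $w$ is true in $G$; otherwise $G=t^+$
for some $t$, and the plans are as stated.
\end{proof}

We can now define the counter. Let $\Phi=(\varphi_1,\dots,\varphi_r)$ be a
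list of CNF formulae $\varphi_i(x,y)$, each with at least one clause. The
variables $x$ are $m\ge1$ bits, read as a number smaller than $N=2^m$. The
\emph{counterexamples} of $\varphi_i$ form the set
\[
Z_i=\{v<N \mid \varphi_i(v,y)\text{ is unsatisfiable}\}.
\]

The frame $F_\Phi$ has $r$ \emph{levels}. The conditions of level $i$ are a
\emph{digit} $x_i$ of $m$ bits, a \emph{register} $y_i$ for the other
variables of $\varphi_i$, and one \emph{flag} for each clause of
$\varphi_i$. The digits form the counter $X=\sum_i x_iN^{i-1}$. Level $i$
is \emph{open} in a state if $x_1=\dots=x_{i-1}=0$ and all flags of level
$i$ are false. There are three kinds of operators.

\begin{description}
\item[Guess:] if level $i$ is open, flip one bit of $y_i$.
\item[Mark:] if a flag of level $i$ is false and some literal of its clause
holds for $(x_i,y_i)$, make the flag true.
\item[Step:] if $X<N^r-1$, increase $X$ by one. The flags of every level
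whose digit changes must all be true, and are all made false.
\end{description}

Marking takes one operator for each occurrence of a literal. Stepping takes
one for each of the $rm$ possible positions of the lowest false bit of $X$.
The frame is regular, and can be built in polynomial time.

Fix two states $s$ and $t$ with counter values $X\le X'$; if $X>X'$, there
is no plan from $s$ to $t$. The \emph{periods} of level $i$ are the maximal
subintervals of $\{X,\dots,X'\}$ on which $\lfloor\,\cdot\,/N^{i-1}\rfloor$
is constant. The digit $x_i$ is constant on a period, and we call it the
\emph{value} of the period. A period is \emph{free} if it is not the first
of its level, or if it is the first and the level is open in $s$. It is
\emph{critical} if it is free and is not the last of its level.

\begin{lemma}\label{periods}
There is a polynomial-time test on $\Phi,s,t$ such that $t$ is reachable
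from $s$ in $F_\Phi$ if and only if the test succeeds and no level $i$ has
a critical period with value in $Z_i$.
\end{lemma}

\begin{proof}
Let $U_i$ be the set of flags of level $i$, and let $\Sat_i(v,y)$ be the
set of those whose clauses are satisfied by $(v,y)$. Write $(y_i^s,C_i^s)$
and $(y_i^t,C_i^t)$ for the register and the set of true flags of level $i$
in $s$ and in $t$. Call a pair $(y,C)$ \emph{attainable} in a period of
value $v$ if
\[
\begin{array}{ll}
C\subseteq\Sat_i(v,y), & \text{when the period is free;}\\[2pt]
y=y_i^s\ \text{ and }\ C_i^s\subseteq C\subseteq C_i^s\cup\Sat_i(v,y), &
\text{when it is not.}
\end{array}
\]

In any plan from $s$ to $t$, each level ends each of its periods with an
attainable pair. Indeed, a free period starts with the level open, because
a step that changes $x_i$ clears its flags and zeroes the lower digits.
During the period no flag of the level is cleared, and $y_i$ cannot change
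once a flag is true. In a period that is not free, the level never opens:
either it has a true flag, which stays true, or the counter modulo
$N^{i-1}$ is positive, and only grows. Its register is then constant.

Conversely, any attainable pair can be produced by guesses and marks at the
beginning of the period, before the next step. These operators change only
the register and flags of level $i$, and read no other register or flag.
They can therefore be scheduled for all levels independently.

A step is executable exactly when the levels whose periods it ends have all
their flags true. It follows that $t$ is reachable if and only if, for
every $i$, the pair $(y_i^t,C_i^t)$ is attainable in the last period, and
some pair $(y,U_i)$ is attainable in every other period. For a critical
period of value $v$, this requirement says $v\notin Z_i$. The remaining
requirements concern the last period, and the first if it is not free. They
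are checked by evaluating clauses in $s$ and $t$, and they form the test.
\end{proof}

Let $s_0$ be the state in which all conditions are false, and let $t_0$ be
the state in which exactly the bits of the counter are true. For this pair
all periods are free and the test succeeds. Moreover, at every level each
of $0,\dots,N-2$ is the value of a critical period. Hence, provided that
$N-1$ is in no $Z_i$,
\begin{equation}\label{whole}
t_0\text{ is reachable from }s_0
\quad\Longleftrightarrow\quad Z_1=\dots=Z_r=\emptyset .
\end{equation}

A single level is already enough if the new domain keeps the initial state
or the goal of the stored case.

\begin{theorem}\label{half}
A language reduces to some half-compilable class if and only if it is in
$\Pi_2^p$.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{upper}. For the other, take the class of all
frames $F_\Phi^+$ with $r=1$. Given a formula $\forall u\exists y\,\theta$,
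write a CNF $\varphi_1(x,y)$ that is satisfiable for a given $x$ unless $x$
has the form $01u$ with $\theta(u,y)$ unsatisfiable. Auxiliary variables
are added to $y$ as needed. By (\ref{whole}) and Lemma~\ref{parity}, the
formula is true if and only if $\tup{F_\Phi^+,s_0^+,t_0^+}$ has a plan. The
class is therefore $\Pi_2^p$-hard.

By Lemma~\ref{parity}, a library is only needed for pairs $s^+,t^+$. The
values of the critical periods form an interval $[a,b]$, where
$a\in\{X,X+1\}$ depends only on $s$, and $b=X'-1$ only on $t$. The library
for $\tup{F_\Phi^+,I_o,G_o}$ contains $\Phi$. If $I_o$ has the form $s^+$,
it also contains the least element of $Z_1$ that is at least $a$, if any.
If $G_o$ has the form $t^+$, it contains the greatest element of $Z_1$ that
is at most $b$, if any. These decide whether $[a,b]$ meets $Z_1$ whenever
$I=I_o$ or $G=G_o$, and Lemma~\ref{periods} applies.
\end{proof}

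When both the initial state and the goal vary, the interval $[a,b]$ may be
any single number below $N-1$. The library would then have to decide
membership in $Z_1$. Additional levels prevent this. Call $\Phi$
\emph{admissible} if

\begin{enumerate}
\item neither $0$ nor $N-1$ belongs to any $Z_i$, and
\item the first nonempty set among $Z_1,\dots,Z_r$, if there is one, has no
more elements than $\Phi$ has clauses.
\end{enumerate}

The later sets may be exponentially large and hard to recognize.

\begin{lemma}\label{admissible}
The class of the frames $F_\Phi^+$ with $\Phi$ admissible is compilable.
\end{lemma}

\begin{proof}
The library contains $\Phi$, the least $j$ such that $Z_j\ne\emptyset$, and
the elements of $Z_j$; or else it contains $\Phi$ and says that there is no
such $j$. Its size is polynomial. By Lemma~\ref{parity} it suffices to
decide reachability between two states of $F_\Phi$. The algorithm runs the
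test of Lemma~\ref{periods}. If $j$ exists, it also checks that no critical
period of level $j$ has its value in $Z_j$. This is easy: the quotients
$\lfloor\,\cdot\,/N^{j-1}\rfloor$ of these periods form an interval, and
for each $v\in Z_j$ we check whether the interval contains a number
congruent to $v$ modulo $N$. The algorithm accepts if all checks pass.

By Lemma~\ref{periods}, a rejection is correct, and so is an acceptance
when $j$ does not exist. Suppose that $j$ exists and the algorithm accepts.
The levels below $j$ have no counterexamples. It remains to show that the
levels above $j$ have no critical periods.

Assume that level $i>j$ has a critical period. Being free, it starts at a
multiple of $N^{i-1}$. Not being the last, it contains $N^{i-1}$
consecutive numbers. It therefore contains $N$ consecutive periods of level
$j$, with values $0,1,\dots,N-1$. None of them is the last of level $j$,
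and only the one with value $0$ can be the first. Every nonzero value is
thus the value of a critical period of level $j$. Since $Z_j$ contains a
nonzero value, the algorithm would have rejected.
\end{proof}

It remains to turn an arbitrary $\forall\exists$ formula into an admissible
list. We thin out the counterexamples by nested hashing, in the manner of
Valiant and Vazirani \cite{vv}. Their reduction has to guess the right
density, and is only guaranteed to succeed with inverse polynomial
probability. Here all densities are present at once. The probability of
failure can then be made so small that one hash function serves all inputs
of a given length.

\begin{theorem}\label{main}
A language reduces nonuniformly to some compilable class if and only if it
is in $\Pi_2^p/\poly$. The class of Lemma~\ref{admissible} serves for all
such languages. For a language in $\Pi_2^p$, a uniformly random advice
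string works for all inputs of length $\nu$ simultaneously with probability
at least $1-2^{-\nu}$.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{upper}. Let $L\in\Pi_2^p/\poly$. For inputs
$z$ of length $\nu$ we have
\[
z\in L\iff\forall u\in\{0,1\}^\ell\ \exists y\ \rho(z,u,y),
\]
where $\ell\ge1$ and the circuit $\rho$ have size polynomial in $\nu$. If
$L\in\Pi_2^p$, the circuit can be built in polynomial time; otherwise it is
part of the advice. Let $Z$ be the set of those $u$ for which no $y$
exists.

Let $K=2\nu+4$, and let $h$ be a uniformly random polynomial of degree less
than $K$ over the field with $2^\ell$ elements. Identify field elements
with $\ell$-bit numbers, and put
\[
S_d=\{u\mid h(u)<2^d\},\qquad d=0,\dots,\ell .
\]
These sets increase with $d$, and $S_\ell$ contains every $u$. Take
$m=\ell+2$ and $r=\ell+1$. By the usual translation of circuits into
clauses, with the auxiliary variables added to $y$, let $\varphi_{d+1}$
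express:
\[
\text{if $x$ has the form $01u$ and $h(u)<2^d$, then $\rho(z,u,y)$.}
\]
Add tautological clauses so that $\Phi$ has at least $32K$ clauses. Then
$Z_{d+1}=\{01u\mid u\in Z\cap S_d\}$, and the first condition of
admissibility holds. By (\ref{whole}) and Lemma~\ref{parity}, the domain
$\tup{F_\Phi^+,s_0^+,t_0^+}$ has a plan if and only if $z\in L$, whatever
$h$ is.

If $|Z|\le32K$, the second condition holds as well. Otherwise consider the
mean $\mu_d=|Z|\,2^{d-\ell}$ of $|Z\cap S_d|$. Since $\mu_0\le1$ and
$\mu_\ell>32K$, there is $d$ with $8K\le\mu_d<16K$. The values of $h$ are
uniform and $K$-wise independent, so the tail bound gives
\[
\Pr\bigl[\,\bigl||Z\cap S_d|-\mu_d\bigr|\ge\mu_d\,\bigr]
\le 8\Bigl(\frac18+\frac1{64}\Bigr)^{K/2}
\le 8\cdot2^{-K}=2^{-2\nu-1}.
\]
Outside this event, $0<|Z_{d+1}|<32K$. The first nonempty $Z_i$ is then a
subset of $Z_{d+1}$, and $\Phi$ is admissible. By a union bound, with
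probability at least $1-2^{-\nu}$ the same $h$ makes $\Phi$ admissible for
all $2^\nu$ inputs. Its coefficients complete the advice.
\end{proof}

Unless the hierarchy collapses, no polynomial-time planner without a
library decides plan existence in this class, even if it may call a
satisfiability oracle. With the library the oracle is not needed. Moreover,
when a plan exists it can be produced one operator at a time, with
polynomial delay: follow the proof of Lemma~\ref{periods}, and at the start
of each critical period run through the values of the register in Gray code
order until one satisfies the formula.

Such plans may be much longer than necessary. The next theorem shows that a
library giving the lengths of shortest plans can remove less complexity.
Its proof adapts the halving argument of Bshouty et al.\ \cite{bshouty};
see also \cite{kw}.

\begin{theorem}\label{length-upper}
If $L$ reduces nonuniformly to a length-compilable class, then
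$L\in\Delta_2^p/\poly$.
\end{theorem}

\begin{proof}
Let $F$ be a frame of the class with $n$ conditions, let $p=p(|F|)$, and
fix $I$ and $G$. For $0\le k\le2^n$, let $R(s,k)$ say that $G$ can be
reached from $s$ in at most $k$ steps. This predicate is the only solution
of
\begin{equation}\label{bellman}
R(s,k)\iff s\models G\ \text{ or }\ \bigl(k>0\text{ and }R(s',k-1)
\text{ for some successor $s'$ of $s$}\bigr).
\end{equation}
Every string $A$ of length $p$ makes a prediction of $R(s,k)$, namely
whether $Q(F,A,s,G)$ returns a length of at most $k$. The library of $F$
always predicts correctly.

We describe a probabilistic algorithm with an $\NP$ oracle. It keeps a
list, initially empty, of pairs $(s,k)$ with their true values. Let $V$ be
the set of strings whose predictions agree with the list. In each round the
algorithm samples an odd number $q$ of strings from $V$, independently and
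uniformly, and lets $M(s,k)$ be their majority prediction. There are at
most $2^{2n+1}$ pairs. By Hoeffding's inequality, except with probability
$2^{2n+1}\exp(-q/8)$, on every pair $M$ agrees with at least a quarter of
$V$.

With the oracle, the algorithm searches for a pair $(s,k)$ at which $M$
violates (\ref{bellman}), with $k$ as small as possible. If there is none,
then $M=R$, and it returns $M(I,2^n)$. Otherwise, by induction $M$ agrees
with $R$ for all smaller values of $k$. The right-hand side of
(\ref{bellman}) is then evaluated correctly, so $M(s,k)$ is wrong. The pair
is added to the list with the opposite value, which removes at least a
quarter of $V$.

The library is never removed, and $2^p(3/4)^{3p}<1$. For a suitable
$q=O(n+p)$, the algorithm thus stops in polynomial time with probability at
least $1/2$, and it never returns a wrong answer. Compose it with the
reduction. After $\nu+1$ repetitions, some choice of the random bits
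succeeds on all inputs of length $\nu$. We add this choice to the advice.
\end{proof}

For the matching example it is convenient to give the operators positive
integer costs, written in binary. The following lemma removes the costs
again, and also takes care of arbitrary goals.

\begin{lemma}\label{costs}
Consider a class of regular frames with costs. Suppose that polynomial-size
libraries allow the least cost $d(s,t)$ of a plan between any two states to
be computed in polynomial time. Then there are polynomial-time maps
$F\mapsto F^*$ and $s\mapsto s^*$ such that the frames $F^*$ have no costs
and form a length-compilable class, and $t^*$ is reachable from $s^*$ if
and only if $t$ is reachable from $s$.
\end{lemma}

\begin{proof}
Add to $F$ a binary timer $T$ long enough to hold all costs. An operator
$o$ of cost $c(o)$ now requires $T=0$, and sets $T$ to $c(o)-1$. Further
operators decrease a positive timer by one; there is one for each position
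of its lowest true bit. The resulting frame $F^\circ$ is regular. Put
$F^*=(F^\circ)^+$ and $s^*=(s,0)^+$. Reachability is clearly preserved. We
may assume that every cost exceeds the number $n$ of conditions of $F^*$,
since doubling all costs adds only one condition. The library of $F^*$
consists of $F$ and its library.

The distance from $(s,T)$ to $(t,T')$ in $F^\circ$ is $T-T'$ if $s=t$ and
$T'\le T$. Otherwise, by considering the last operator of $F$ in a plan, it
is the minimum of
\[
T+d(s,u)+c(o)-T'
\]
over the operators $o$ with $c(o)>T'$ and the states $u$ that $o$ maps to
$t$. There is at most one $u$ for each $o$, so this is computable in
polynomial time.

By Lemma~\ref{parity}, we are left with pairs $I,G$ that have a plan of
length at most $n$ in $F^*$. In a shortest plan the reset can only come
first, and therefore no swap follows an old operator. Such a plan consists
of new operators followed by a sequence $\sigma$ of at most $n$ old ones.

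The candidates for $\sigma$ can be listed in polynomial time. As all costs
exceed $n$, at most one operator of $\sigma$ is not a decrement. If there
is one, $\sigma$ is determined by this operator, its position, the length
of $\sigma$, and the initial value of $e$. If there is none, $\sigma$ is
determined by its length, the initial value of $e$, the lowest
$\lceil\log_2n\rceil$ bits of the initial timer, and the position of the
lowest true bit among the others. This is because at most one of its
decrements borrows from the higher bits.

For each candidate, the states from which $\sigma$ is executable and
achieves $G$ are described by a set of literals $G_\sigma$, computed by
regression; we discard $\sigma$ if there are no such states. It remains to
find the least number of new operators leading from $I$ to $G_\sigma$.
Represent a state by the value of $w$ and the number of false literals of
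$G_\sigma$ on the other conditions. This pair determines whether $G_\sigma$
holds, and which pairs can be reached by one new operator. Breadth-first
search on the $O(n)$ pairs gives the required number. We add $|\sigma|$ and
minimize over $\sigma$.
\end{proof}

\begin{theorem}\label{length-lower}
There is a $\Delta_2^p$-hard length-compilable class. Hence a language
reduces nonuniformly to some length-compilable class if and only if it is
in $\Delta_2^p/\poly$.
\end{theorem}

\begin{proof}
Let $\psi$ be a CNF on $m\ge1$ variables, and let $N=2^m$. We may assume
that $0$ is a model: replace each clause $\gamma$ by the clauses
$\gamma\vee\neg v$, one for each variable $v$. Let $g$ be the greatest
model. Deciding whether $g$ is odd is $\Delta_2^p$-hard.

We build a regular frame with costs. It has two $m$-bit registers $x$ and
$y$, with bits $x[a]$ and $y[a]$ of weight $2^a$. It also has one flag for
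each of the following tests:

\begin{itemize}
\item each clause of $\psi$, evaluated on $y$;
\item for each $a$, the formula
$\neg x[a]\vee y[a]\vee\bigvee_{b>a}(\neg x[b]\wedge y[b])$;
\item for each $a$, the formula $y[a]\vee\neg y[a]$.
\end{itemize}

The tests of the second kind all hold if and only if $x\le y$. Let
$f\ge2m$ be the number of flags, and put $B=3m+1$ and $H=f+BN+1$. A false
flag can be marked when a disjunct of its test holds. This costs $1$,
except that marking a flag of the third kind through $\neg y[a]$ costs
$1+B2^a$. Thus all flags can be marked if and only if $y$ is a model and
$x\le y$, and doing so costs $f+B(N-1-y)$.

Call a state \emph{empty} if no flag is true, and \emph{full} if all are.
In an empty state any bit of $x$ or $y$ can be flipped at cost $1$. In a
full state one can flip a bit of $y$ at cost $1$, or clear all flags at
cost $1$. In a full state with $x<N-1$ one can also increment $x$ at cost
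$H$, provided that $x$ is odd or falsifies a clause of $\psi$. All this
takes polynomially many regular operators.

We show how to compute $d(s,t)$ from $\psi$ and $g$. Let $(x,y)$ and
$(x',y')$ be the registers of $s$ and $t$, let $u_0=\min(x',g)$, and let
$\ham$ denote Hamming distance. The registers cannot change in a state that
is neither empty nor full. The cost of marking given flags with given
registers is found by inspection. Moving between two empty states by flips
costs at most $2m$, while leaving the empty states and returning costs more
than $f$. In a cheapest plan the empty states are therefore consecutive. We
consider two kinds of plans, and take the cheaper result.

\emph{Plans that visit an empty state.} If $s$ is not empty, the plan marks
the missing flags, possibly moves among full states, and clears the flags.
The moves can be omitted: flips can be done after clearing, and an
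increment costs more than $2m$. We may thus assume that $s$ is empty. If
$t$ is not full, the plan flips the registers to $(x',y')$ and marks the
flags of $t$. If $t$ is full, the plan flips the registers to some $(u,v)$,
marks all flags, and moves among full states. The least cost of doing so is
\[
\ham((x,y),(u,v))+f+B(N-1-v)+H(x'-u)+\ham(v,y').
\]
Every feasible choice has $v\le g$ and $u\le u_0$. If some choice is
feasible then so is $(u_0,g)$, which needs only a subset of the increments.
This choice is the cheapest, since the two Hamming distances add up to at
most $3m<B<H$. As no number above $g$ is a model, it is feasible if and
only if $x'\le g$ or $g$ is odd.

\emph{Plans that visit no empty state.} These mark the missing flags of
$t$. If $t$ is full, they then move among full states, which requires
$x\le x'$ and costs $H(x'-x)+\ham(y,y')$ at best. If $x<u_0$, such a plan
is not a cheapest one and can be ignored. Indeed, the increments from $x$
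to $u_0$ can be replaced by clearing, flipping to $(u_0,g)$, marking, and
restoring $y$, at a cost of at most $1+2m+f+B(N-1)+m<H$. If $x\ge u_0$,
then $x=x'$ or $x\ge g$, and $g$ tells whether the increments are allowed.

Lemma~\ref{costs} therefore applies. By the first case, a full state with
$x=N-1$ is reachable from the all-false state if and only if $g=N-1$ or $g$
is odd, that is, if and only if $g$ is odd. This proves hardness. The
second statement follows with Theorem~\ref{length-upper}.
\end{proof}

Finally, we consider planners that have to deliver the whole plan in
polynomial time. This covers every polynomial-time method that assembles an
explicit or macro plan from stored plans, abstract plans, or derivational
traces. For such planners the limit is lower still, and a single ordinary
case attains it.

\begin{theorem}\label{plans}
A language reduces to some plan-compilable class if and only if it is in
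$\NP$, and reduces nonuniformly if and only if it is in $\NP/\poly$. There
is an $\NP$-hard plan-compilable class whose libraries consist of at most
one plan.
\end{theorem}

\begin{proof}
A macro plan is verified in polynomial time by computing, definition by
definition, the overall preconditions and postconditions of each macro
\cite{bjj}. Guessing a library, running $Q$, and verifying its output
proves the upper bounds.

For a CNF $\psi$ with at least one clause, take a register $y$ and one flag
for each clause. A flag can be marked when a literal of its clause holds.
The bits of $y$ can be flipped when no flag is true or all flags are true.
From an empty state to a full one there is a plan if and only if $\psi$ is
satisfiable. Every such plan reveals a model, and every model gives a short
plan between any such pair of states. All other pairs are settled by
inspection. From an empty state, flip to the register of the target and
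mark its flags. From a nonempty state, mark the missing flags, and then
flip if the target is full. If this sequence does not reach the target, no
plan does.

Now apply Lemma~\ref{parity}. The library is a short plan between one fixed
empty state and one fixed full state, or nothing if $\psi$ is
unsatisfiable.
\end{proof}

\begin{corollary}\label{separation}
Unless the polynomial hierarchy collapses, the compilable class of
Theorem~\ref{main} is neither length-compilable nor plan-compilable, and
the length-compilable class of Theorem~\ref{length-lower} is not
plan-compilable.
\end{corollary}

\begin{proof}
If the first claim fails, Theorems~\ref{length-upper} and~\ref{plans} give
$\Pi_2^p\subseteq\Delta_2^p/\poly\subseteq\Sigma_2^p/\poly$. If the second
fails, then $\mathrm{coNP}\subseteq\Delta_2^p\subseteq\NP$.
\end{proof}

\section{Conclusions}

A case that covers a constant number of changes can make a $\PSPACE$-hard
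problem polynomial \cite{lib-cbp}. We have shown that a library covering
all initial states and goals can remove the complexity of $\Pi_2^p$, up to
nonuniform reductions, and no more. Liberatore also asked what role the
form of the stored information plays. His question concerned a constant
number of changes. For unrestricted changes, Corollary~\ref{separation}
gives a related answer: unless the hierarchy collapses, information about
dead ends can make some classes polynomial in which no library supports the
construction of macro plans, or the computation of shortest plan lengths.

We close with a comparison to earlier work. Liberatore's negative theorem
rests on representative equivalence \cite{lib-re}, within the theory of
Cadoli et al.\ \cite{cdls}. For the class of all frames it yields
$\PSPACE\subseteq\mathrm{P}/\poly$, which is a stronger consequence than
that of Corollary~\ref{criterion}. The corollary, in exchange, applies to
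every sufficiently hard class. The analyses of plan reuse by Nebel and
Koehler \cite{nk} and by de Haan et al.\ \cite{dehaan} concern the
modification of a given plan.

Guessing a small description and checking it locally goes back to the
arguments in \cite{kl}. Liberatore \cite{lib-succinct} applies this to
succinct solutions of $\PSPACE$-complete problems, and B\"ackstr\"om and
Jonsson \cite{bj} give limits on compact representations of plans. The
certificates in Theorem~\ref{upper} are the inductive sets of Eriksson et
al.\ \cite{eriksson}. Feldman et al.\ \cite{feldman}, strengthening Lahiri
and Qadeer \cite{lq}, show that the existence of a short inductive
invariant is $\Sigma_2^p$-complete. Helmert et al.\ \cite{helmert} place
variants of heuristic synthesis at the second level of the hierarchy, and
Drexler et al.\ \cite{drexler} obtain an $\NP$ bound for classes solved by
a particular kind of policy. Porco et al.\ \cite{porco} translate problems
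of the polynomial hierarchy into STRIPS, using exponentially long plans.

Theorem~\ref{half} is close in spirit to the reductions of
\cite{feldman,porco}. Those reductions concern a fixed initial condition
and a fixed goal, and an invariant that separates the two need not decide
reachability between any other states. Theorem~\ref{main} requires the
entire reachability relation to have a small description, for solvable and
unsolvable instances alike. This is what the counter with many levels
provides.

Two questions remain open. We do not know whether a compilable class can be
$\Pi_2^p$-hard under deterministic reductions without advice; under such
reductions we have obtained $\Delta_2^p$ for compilable classes and
$\Pi_2^p$ for half-compilable ones. We also do not know whether the three
limits are attained by operators with a bounded number of preconditions and
postconditions.

\end{document}
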